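# Which unbalanced crossed designs have a closed-form inverse covariance matrix?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1973 Searle and Rudan asked for an explicit inverse of the covariance matrix $\mathbf V$ of the unbalanced two-way crossed random effects model. We prove that no boundedly nested formula in sums, products and elementary functions gives $\mathbf V^{-1}$ in general, and we determine which patterns of unbalance allow one. Consider a class of designs with bounded cell sizes that is closed under deleting and repeating levels. It has a closed-form inverse if and only if its members are built in boundedly many stages of nesting and ordering. Equivalently, it excludes three explicit patterns. The solvable classes include all designs with monotone dropout, for which we give short exact expressions for $\mathbf V^{-1}$ and $\det\mathbf V$. Adding one optional visit to these designs destroys the closed form.

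## 1. Introduction

Likelihood estimation and prediction in linear mixed models depend on the inverse of the covariance matrix $\mathbf V$ of the response. Explicit inverses are classical for nested designs [12] and balanced crossed designs [16]. Searle and Rudan [17] asked for one in the unbalanced crossed case. Wansbeek [18] gave a recursive treatment, and Wansbeek and Kapteyn [19] reduced the problem for incomplete panels to an inverse whose order is the number of periods.

Recently Lyu, Sisson and Welsh [14] inverted a modified covariance matrix in closed form. From it they derived approximations to $\mathbf V^{-1}$ and an exact recursion with one step per observation. These works leave open whether $\mathbf V^{-1}$ itself has a closed form, and if not, for which designs it does.

We answer both questions for the model
$$y_{ijk}=\mu(\mathbf x_{ijk})+\alpha_i+\beta_j+\gamma_{ij}+e_{ijk},\qquad i\le g,\quad j\le h,\quad k\le m_{ij}.$$
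The random terms are independent and centred, with positive variances $\boldsymbol\theta=(\sigma_\alpha^2,\sigma_\beta^2,\sigma_\gamma^2,\sigma_e^2)$. Empty cells are allowed. All statements and proofs also apply to the model without interaction.

Our impossibility results rest on the circuit lower bound of Limaye, Srinivasan and Tavenas [13] and on the universality of continuants, due to Bringmann, Ikenmeyer and Zuiddam [3]. Ferman [8] uses continuants to obtain such lower bounds for the Euclidean algorithm. Inversion of general matrices is known to be inexpressible in certain matrix languages [2]. Here the diagonal of the relevant matrix is tied to its off-diagonal entries, and this constraint decides which designs are solvable.

Our nested designs correspond to graphs of bounded shrub-depth [11], which Mählmann [15] characterized by excluding flipped paths and flipped staircases. Plain staircases turn out to be solvable here, so a different structure theorem is needed. Its proof adapts the ball-growing method of [4] and the game argument of [10]. Our ordering operation is the skew join of [9].

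Section 2 defines closed forms. Section 3 states the results, Section 4 checks a small case, and Section 5 discusses their scope. Proofs are in Appendix A and supporting lemmas in Appendix B.

## 2. Preliminaries

### 2.1. Notation

A design is a table $\mathbf M=(m_{ij})$. Its rows and columns are the two *kinds* of *level*, and $m(u,v)=m(v,u)$ is the cell size for levels $u,v$ of opposite kinds.

A class $\mathcal C$ of tables is *admissible* if its cell sizes have a common bound $m_U$ and it is closed under permuting, deleting and repeating levels. This closure holds whenever rows and columns are sampled from populations and each cell size is determined by the two sampled units.

A set $Y$ of levels is a *module* if each level outside $Y$ has the same cell size with all levels of the opposite kind in $Y$.

A list of levels, or of sets of levels, obeys the *$(p,q)$-rule* if the following holds for a row and a column in different entries of the list: their cell size is $p$ when the row comes first, and $q$ when the column comes first.

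### 2.2. Closed forms

Call a function *tame* if it is definable in a fixed o-minimal expansion of the real field that contains $\exp$ [5, 6]. Examples are quotients, roots, $\exp$, $\log$, signs, maxima and the eigenvalues of a symmetric matrix of fixed order.

A *formula* is a tree whose leaves are variables or real constants. Its inner nodes are sums, products or tame functions. A family of formulas, each with a *scale* $N\ge2$, is *bounded* if there is a constant $D$ such that each formula has height at most $D$, at most $N^D$ nodes, and at most $D$ arguments per tame function. Sums and products may have any number of terms.

Let $\mathbf M[\boldsymbol\xi,\boldsymbol\eta]$ be $\mathbf M$ with row $i$ repeated $\xi_i$ times and column $j$ repeated $\eta_j$ times. An entry of its $\mathbf V^{-1}$ has one of $O(g^2h^2)$ types. The type records the two parent cells in $\mathbf M$, and whether the two observations share a row, share a column, or coincide.

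**Definition.** $\mathcal C$ has a *closed-form inverse* if there is a bounded family of formulas in $(\boldsymbol\xi,\boldsymbol\eta,\boldsymbol\theta)$, one for each $\mathbf M\in\mathcal C$ and each type, at scale $g+h$, with the following property. For all integers $\xi_i,\eta_j\ge2$, the formulas for $\mathbf M$ give $\mathbf V^{-1}$ for $\mathbf M[\boldsymbol\xi,\boldsymbol\eta]$ on a nonempty open set of $\boldsymbol\theta$.

The formulas may depend arbitrarily on $\mathbf M$. Some uniformity in the repetitions must be required, since for a single table one could simply list the coefficients of a rational function of $\boldsymbol\theta$.

The definition covers any fixed expression built from cell sizes, Kronecker deltas, labels attached to the levels of $\mathbf M$, tame functions, and sums or positive products over levels. Indeed, a sum over the copies of row $i$ consists of the terms for copies already named by other indices, plus one term multiplied by the number of remaining copies. In particular, the Kronecker and Khatri–Rao expressions of [14, 16] are of this kind. Recursions of unbounded length are excluded.

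### 2.3. Matrix form

Put $\lambda_{ij}=\sigma_e^2+m_{ij}\sigma_\gamma^2$, $a=\sigma_\alpha^{-2}$ and $b=\sigma_\beta^{-2}$. Define the injective function $w(m)=m/(\sigma_e^2+m\sigma_\gamma^2)$ and the weight matrix $\mathbf W=(w(m_{ij}))$. Let
$$\boldsymbol\Omega=\begin{bmatrix}\operatorname{diag}(a\mathbf 1+\mathbf W\mathbf 1)&\mathbf W\\ \mathbf W^\top&\operatorname{diag}(b\mathbf 1+\mathbf W^\top\mathbf 1)\end{bmatrix}.$$
We use the Woodbury identity in the form
$$(\mathbf H+\mathbf E\mathbf F\mathbf E^\top)^{-1}=\mathbf H^{-1}-\mathbf H^{-1}\mathbf E\mathbf F(\mathbf I+\mathbf E^\top\mathbf H^{-1}\mathbf E\mathbf F)^{-1}\mathbf E^\top\mathbf H^{-1}.\tag{1}$$
Let $\mathbf Z$ be the incidence matrix of the row and column effects, $\mathbf z_{ij}^\top$ its row for cell $(i,j)$, and $\mathbf G=\operatorname{diag}(\sigma_\alpha^2\mathbf I_g,\sigma_\beta^2\mathbf I_h)$. Then
$$(\mathbf V^{-1})_{ijk,i'j'k'}=\frac{\delta_{ii'}\delta_{jj'}}{\sigma_e^2}\Big(\delta_{kk'}-\frac{\sigma_\gamma^2}{\lambda_{ij}}\Big)-\frac{\mathbf z_{ij}^\top\boldsymbol\Omega^{-1}\mathbf z_{i'j'}}{\lambda_{ij}\lambda_{i'j'}},\tag{2}$$
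$$\boldsymbol\Omega^{-1}=\mathbf G-\mathbf G\mathbf Z^\top\mathbf V^{-1}\mathbf Z\mathbf G.\tag{3}$$
The first term of (2) is the asymptotic approximation of [14]. By (2) and (3), a closed form for either of $\mathbf V^{-1}$ and $\boldsymbol\Omega^{-1}$ gives one for the other.

## 3. Inverse Covariance Matrix

### 3.1. Monotone designs

Suppose subject $i$ gives $m$ observations on each of the occasions $1,\ldots,\tau_i$ and none afterwards. Let $n_j=\#\{i:\tau_i\ge j\}$, $A=a/w(m)$ and $B=b/w(m)$. Define
$$S_j=\sum_{l=1}^{j}\frac1{(A+l-1)(A+l)(B+n_l)},\qquad \Phi=S_h+\frac1{(A+h)B}.$$
Attach the following numbers to each level $u$.

| level $u$ | $s_u$ | $\Delta_u$ | $\phi_u$ |
|---|---|---|---|
| row $i$ | $1$ | $A+\tau_i$ | $S_{\tau_i}$ |
| column $j$ | $-1$ | $B+n_j$ | $S_j+1/\{(A+j)(B+n_j)\}$ |

Order the levels by listing the columns in their natural order and inserting row $i$ between columns $\tau_i$ and $\tau_i+1$. Break ties arbitrarily.

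**Theorem 1.** *For every monotone design, every $\boldsymbol\theta$ and all levels $u\preceq v$,*
$$w(m)\,(\boldsymbol\Omega^{-1})_{uv}=\frac{\delta_{uv}}{\Delta_u}+s_us_v\,\phi_u\Big(1-\frac{\phi_v}{\Phi}\Big).$$
*Moreover, with $c=\sum_i\tau_i$,*
$$\det\mathbf V=\sigma_e^{2c(m-1)}(\sigma_e^2+m\sigma_\gamma^2)^{c}\,AB\Phi\prod_i\Big(1+\frac{\tau_i}A\Big)\prod_j\Big(1+\frac{n_j}B\Big).$$

With (2), this makes the Gaussian likelihood explicit in all four variance components. The nearest results we know are the likelihood factorization for monotone data with an unrestricted covariance [1] and the spanning tree formula for Ferrers graphs [7]. The former has no random column effect, and the latter corresponds to $a=b=0$.

### 3.2. Classification of designs

A *stratification* of a table is a tree of sets of levels. Its root is the set of all levels, its leaves are singletons, and the children of each node partition that node. It has *width* at most $k$ if every inner node $X$ is of one of two types.

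- **Nested.** The levels of $X$ can be given $k$ colours so that cell sizes between different children depend only on the two colours. Throughout, rows and columns never share a colour.
- **Ordered.** $X$ is a module, and its children can be listed so as to obey some $(p,q)$-rule.

Two sequences $(u_s)$ and $(v_s)$ of opposite kinds form a *homogeneous pair* with signature $(p,d,q)$ if $m(u_s,v_{s'})$ equals $p$, $d$ or $q$ according as $s<s'$, $s=s'$ or $s>s'$. The pair is *ordered* if $p\ne q$. It is *linked* if $p,d,q$ are not all equal.

There are three forbidden patterns of order $t\ge2$. Their levels need not be distinct.

- **Chain.** Three groups, each of $t+1$ rows and $t$ columns. The subtable is $\mathbf A$ within each group and $\mathbf B$ between the rows of one group and the columns of another. The matrices $\mathbf A$ and $\mathbf B$ differ exactly at the positions $(j,j)$ and $(j+1,j)$.
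- **Fork.** An ordered pair $(u_s,v_s)$ and a linked pair $(u'_s,v_s)$, $1\le s\le t$, with a further level $v_0$. The sizes $m(u_s,v_0)$ and $m(u'_s,v_0)$ are two different constants. The $u_s$ may be rows or columns.
- **Braid.** A list of $2t+1$ levels of alternating kinds, starting with a row. For some $p\ne q$, the $(p,q)$-rule fails for every consecutive pair and holds for all other pairs.

The next theorem is our main result.

**Theorem 2.** *For an admissible class $\mathcal C$, the following are equivalent.*

*(a) $\mathcal C$ has a closed-form inverse.*

*(b) The tables in $\mathcal C$ have stratifications of bounded height and bounded width.*

*(c) For some $t$, no table in $\mathcal C$ contains a chain, fork or braid of order $t$.*

*When these hold, the closed form needs only rational operations and is valid for all $\boldsymbol\theta$ outside a proper algebraic set.*

The theorem settles the familiar designs as follows.

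1. Balanced designs, nested designs, tables with a missing diagonal and monotone designs all satisfy (b). So do their disjoint unions, and staircases whose steps are such designs.
2. Rotating panels, in which each subject is seen on two consecutive occasions, contain chains with $\mathbf B=\mathbf 0$. They have no closed-form inverse.
3. Complete tables with all cell sizes in $\{m,m+1\}$ contain chains. Thus arbitrarily mild unbalance rules out a closed form.
4. Monotone designs with one extra optional visit $v_0$ contain forks. So do monotone designs in which some subjects give one observation per visit and others give two. Neither class has a closed-form inverse.

For the original question we can also allow formulas that depend in any way on $g$, $h$ and the numbering of the levels, for example through Helmert or Fourier bases.

**Theorem 3.** *No bounded family of formulas in the variables $(m_{ij},\boldsymbol\theta)$, at scale $g+h$, gives the entries of $\mathbf V^{-1}$ for all $g,h$, all integers $m_{ij}\ge2$ and all $\boldsymbol\theta$.*

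## 4. Numerical Results

Since the results are exact, we give a hand calculation in place of a simulation. Take $m=1$, $(\tau_1,\tau_2)=(1,2)$ and $\sigma_\alpha^2=\sigma_\beta^2=\sigma_\gamma^2+\sigma_e^2=1$. Directly,
$$\mathbf V=\begin{bmatrix}3&1&0\\1&3&1\\0&1&3\end{bmatrix},\qquad \mathbf V^{-1}=\frac1{21}\begin{bmatrix}8&-3&1\\-3&9&-3\\1&-3&8\end{bmatrix}.$$
In Theorem 1, $\Phi=7/12$, and the values of $\phi$ in order are $1/3,\ 1/6,\ 5/12,\ 1/4$. The theorem gives $\det\mathbf V=36\Phi=21$, and (2) gives the corner entry $-(2-4-1+2)/21=1/21$.

## 5. Discussion

The problem of Searle and Rudan has a negative answer for formulas of bounded nesting. Within admissible classes, nesting and ordering account for every closed form. Outside them, approximations and recursions such as those of [14] cannot be replaced by an exact formula of this kind.

The results concern explicit expressions and do not limit numerical algorithms. Theorem 2 also does not address families, such as balanced incomplete block designs, whose structure is lost when a level is deleted. Classifications for unbounded cell sizes and for three or more factors remain open.

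## Appendix A: Proofs

### A.1. Proof of Theorem 1

Let $L_{uv}=s_us_v\Omega_{uv}/w(m)$. Then $(\mathbf L\mathbf z)_u$ is $\Delta_uz_u$ minus the sum of $\mathbf z$ over the neighbours of $u$. The neighbours of a row are the columns before it, and those of a column are the rows after it.

Write $\phi_{(j)}$ for $\phi$ at column $j$. Then
$$\sum_{l\le j}\phi_{(l)}=(A+j)S_j,\qquad (B+n_j)\phi_{(j)}=B\Phi+\sum_{i:\tau_i\ge j}S_{\tau_i}.\tag{4}$$
The first identity holds at $j=0$ and the second at $j=h$. In each, the two sides have equal increments in $j$.

Put $\psi=1-\phi/\Phi$. By (4), $\mathbf L\phi$ is $0$ on rows and $B\Phi$ on columns. Hence $\mathbf L\psi$ is $A$ on rows and $0$ on columns.

Fix $v$, and let $J$ be the number of columns $\preceq v$. Set $z_u=\phi_u\psi_v$ for $u\preceq v$, and $z_u=\phi_v\psi_u$ for $u\succeq v$. Then $\mathbf L\mathbf z$ vanishes at rows $u\preceq v$ and at columns $u\succeq v$. Since $\phi_u\psi_v-\phi_v\psi_u=\phi_u-\phi_v$, the remaining values are
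$$(\mathbf L\mathbf z)_u=\begin{cases}(A+J)(\phi_v-S_J),&u\succ v\text{ a row},\\[2pt] B(\Phi-\phi_v)+\sum_{\text{rows }i\succ v}(\phi_i-\phi_v),&u\prec v\text{ a column}.\end{cases}$$
By (4), these equal $1/\Delta_v$ and $0$ if $v$ is a column, and $0$ and $1/\Delta_v$ if $v$ is a row. So $\mathbf L\mathbf z$ is $1/\Delta_v$ on the neighbours of $v$ and zero elsewhere. Thus $\mathbf L(\mathbf z+\mathbf e_v/\Delta_v)=\mathbf e_v$, which proves the first formula.

We prove $\det\mathbf L=AB\Phi\prod_u\Delta_u$ by induction, removing the first level. With no levels, $AB\Phi=1$. A row in first position is isolated and contributes the factor $\Delta_u$. If the first level $u$ is column 1, deleting it from $\mathbf L$ leaves a matrix of the same form, with $A+1$ in place of $A$ and $\Phi-S_1$ in place of $\Phi$. The first formula gives
$$(\mathbf L^{-1})_{uu}=\frac{(A+1)(\Phi-S_1)}{A\Phi\Delta_u},$$
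and Cramer's rule completes the induction. Finally, the matrix determinant lemma gives
$$\det\mathbf V=\sigma_e^{2c(m-1)}(\sigma_e^2+m\sigma_\gamma^2)^c\,A^{-g}B^{-h}\det\mathbf L.\qquad\square$$

### A.2. Proof of Theorem 2: (b) implies (a)

Let $\boldsymbol\Omega_X$ be the principal submatrix of $\boldsymbol\Omega$ on a node $X$. At a leaf it is a scalar. We express $\boldsymbol\Omega_X^{-1}$ through the inverses at the children of $X$.

*Nested nodes.* Let $\mathbf E$ be the indicator matrix of the colours. Let $\mathbf F$ hold the weights between colours, with zeros for colours of the same kind. Then $\boldsymbol\Omega_X-\mathbf E\mathbf F\mathbf E^\top$ is block diagonal. Apply (1) to invert each block, and once more to restore $\mathbf E\mathbf F\mathbf E^\top$. Only inverses of order at most $k$ occur, and Cramer's rule gives them.

*Ordered nodes.* Let $\mathbf r,\mathbf c$ indicate the rows and columns of $X$, and put $\mathbf s=\mathbf r-\mathbf c$ and $\delta=w(q)-w(p)$. A subscript $l=1,\ldots,T$ denotes restriction to the $l$th child, which has $g_l$ rows and $h_l$ columns.

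By (1), it suffices to invert $\mathbf H=\boldsymbol\Omega_X-w(p)(\mathbf r\mathbf c^\top+\mathbf c\mathbf r^\top)$, and the inverses of its diagonal blocks $\mathbf H_l$ are available. Since $X$ is a module, all its rows have the same total weight outside $X$, and so do all its columns. Hence $\mathbf H\mathbf s=A\mathbf r-B\mathbf c$ for explicit scalars $A,B$. It follows that
$$\mathbf H_l\mathbf s_l=P_l\mathbf r_l-Q_l\mathbf c_l,\qquad P_l=A+\delta\sum_{l'<l}h_{l'},\qquad Q_l=B+\delta\sum_{l'>l}g_{l'}.\tag{5}$$
The system $\mathbf H\mathbf z=\mathbf f$ reads
$$\mathbf H_l\mathbf z_l+K_l\mathbf r_l+L_l\mathbf c_l=\mathbf f_l,\qquad K_l=\delta\sum_{l'<l}\mathbf c_{l'}^\top\mathbf z_{l'},\qquad L_l=\delta\sum_{l'>l}\mathbf r_{l'}^\top\mathbf z_{l'}.\tag{6}$$
Put $\Gamma_l=P_{l+1}L_l+Q_lK_{l+1}$. Multiplying (6) by $\delta\mathbf s_l^\top$ and using (5) gives
$$\Gamma_{l-1}-\Gamma_l=\delta\,\mathbf s_l^\top\mathbf f_l.\tag{7}$$
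Let $\rho_l=\mathbf c_l^\top\mathbf H_l^{-1}\mathbf r_l$ and $\kappa_l=\mathbf c_l^\top\mathbf H_l^{-1}\mathbf c_l$. By (5), $P_l\rho_l-Q_l\kappa_l=-h_l$, so $P_{l+1}-\delta\kappa_lQ_l=P_l(1-\delta\rho_l)$. Now multiply (6) by $\delta\mathbf c_l^\top\mathbf H_l^{-1}$ and substitute $L_l=(\Gamma_l-Q_lK_{l+1})/P_{l+1}$. This gives
$$\frac{K_{l+1}}{P_{l+1}}-\frac{K_l}{P_l}=\frac{\delta\,(\mathbf c_l^\top\mathbf H_l^{-1}\mathbf f_l-\kappa_l\Gamma_l/P_{l+1})}{P_l(1-\delta\rho_l)}.\tag{8}$$
Both (7) and (8) telescope. Since $K_1=0$, they express every $\Gamma_l$ and $K_l$ by explicit sums that are affine in $\Gamma_T$. The scalar linear equation $\Gamma_T=Q_TK_{T+1}$ determines $\Gamma_T$, and then (6) gives $\mathbf z$.

No denominator vanishes identically in $\boldsymbol\theta$. Indeed, as $a=b\to\infty$, all block inverses are $O(1/a)$ and $P_l,Q_l\sim a$. So the small determinants in (1), the factors $1-\delta\rho_l$ and the coefficient of $\Gamma_T$ in the scalar equation all tend to 1.

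A stratification of $\mathbf M$ gives one of $\mathbf M[\boldsymbol\xi,\boldsymbol\eta]$ on replacing each leaf by a nested node of its copies. Each layer uses boundedly many nested sums and rational operations, and treats copies alike. We therefore obtain a bounded family of formulas. $\square$

### A.3. Proof of Theorem 2: (a) implies (c)

The terms *shallow*, *easy* and *Jacobi* are defined in Appendix B.1.

On vectors that are constant on copies, the matrix $\boldsymbol\Omega$ of $\mathbf M[\boldsymbol\xi,\boldsymbol\eta]$ acts as
$$\boldsymbol\Omega_{\mathbf M}=\begin{bmatrix}\operatorname{diag}(a\mathbf 1+\mathbf W\boldsymbol\eta)&\mathbf W\operatorname{diag}\boldsymbol\eta\\ \mathbf W^\top\operatorname{diag}\boldsymbol\xi&\operatorname{diag}(b\mathbf 1+\mathbf W^\top\boldsymbol\xi)\end{bmatrix}.$$
By (a) and (3), summing over copies gives bounded formulas for $\boldsymbol\Omega_{\mathbf M}^{-1}$. By Lemma 2(i), they are correct on an open set of real $(\boldsymbol\xi,\boldsymbol\eta,\boldsymbol\theta)$ with $\boldsymbol\theta$ positive. Fix $\sigma_e^2$ and $\sigma_\gamma^2$ at a point of this set. Then $\boldsymbol\Omega_{\mathbf M}$ is linear in $(\boldsymbol\xi,\boldsymbol\eta,a,b)$, so its inverse is shallow by Lemma 2(ii). In particular, we may now substitute negative multiplicities.

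*A limit.* Let $\mathbf M$ have columns $v_1,\ldots,v_\nu$, and possibly one more column $v_0$. Let $\mathbf w_i$ be the weights of row $i$ on $v_1,\ldots,v_\nu$. Choose real *masses* $x_i$ such that $\sum_ix_i\mathbf w_i=c\mathbf 1$ for some $c$. Fix $a$ and $\eta_0$ so that all $\rho_i=1/(a+w_{i0}\eta_0)$ are finite. If there is no $v_0$, take $a=1$ and $\rho_i=1$. We claim that
$$\mathbf T=\sum_i\rho_ix_i\mathbf w_i\mathbf w_i^\top\quad\text{is easy.}\tag{9}$$
The column block of $\boldsymbol\Omega_{\mathbf M}^{-1}$ is the inverse of
$$\mathbf N=\operatorname{diag}(b\mathbf 1+\mathbf W^\top\boldsymbol\xi)-\mathbf W^\top\operatorname{diag}\Big(\frac{\xi_i}{a+(\mathbf W\boldsymbol\eta)_i}\Big)\mathbf W\operatorname{diag}\boldsymbol\eta.$$
Let $\mathbf N_1$ be $\mathbf N$ without the row and column of $v_0$. Its inverse is a Schur complement of one entry of $\mathbf N^{-1}$, so it is shallow. Substitute $\boldsymbol\xi=\mathbf x/\varepsilon$, $b=1-c/\varepsilon$ and $\eta_j=\varepsilon/z_j$ for $j\ge1$. As $\varepsilon\to0$, we have $\mathbf N_1\to\mathbf I-\mathbf T\operatorname{diag}(\mathbf z)^{-1}$. Lemma 1(iii) now gives (9).

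If (c) fails, then one of the three patterns occurs at every order. In each case we obtain easy Jacobi matrices of every order $\nu$, contradicting Lemma 3(ii).

*Chains.* Let $\mathbf P$ be the difference of the weight matrices of $\mathbf A$ and $\mathbf B$. It is bidiagonal with nonzero entries on both diagonals, so $\mathbf P^\top\mathbf x=\mathbf 0$ has a solution with no zero entry.

Give the rows of the three groups the masses $\mathbf x,\mathbf x,-2\mathbf x$, and keep the columns of the first two groups. Then $c=0$, and
$$\mathbf T=\begin{bmatrix}\mathbf T_1&\mathbf T_2\\ \mathbf T_2&\mathbf T_1\end{bmatrix},\qquad \mathbf T_1-\mathbf T_2=\mathbf P^\top\operatorname{diag}(\mathbf x)\mathbf P.$$
Evaluate the resolvent of $\mathbf T$ at $(\mathbf z,\mathbf z)$ and subtract its off-diagonal block from its diagonal block. This shows that the Jacobi matrix $\mathbf T_1-\mathbf T_2$ is easy.

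*Forks.* By symmetry, assume the $u_s$ are rows. Take order $2\nu+1$ and keep the columns $v_0,v_2,v_4,\ldots,v_{2\nu}$. Let $\boldsymbol\chi_j$ indicate the first $j$ coordinates. For $1\le j\le\nu$, row $u_{2j+1}$ has weights $w(p)\mathbf 1+\delta\boldsymbol\chi_j$ with $\delta\ne0$. Give it mass $1/\delta$.

Because $v_0$ distinguishes the two sequences of rows, their factors $\rho$ and $\rho'$ can be given any nonzero values. There are two cases.

- If $(u'_s,v_s)$ is ordered, then $u'_{2j+1}$ has weights $w(p')\mathbf 1+\delta'\boldsymbol\chi_j$ with $\delta'\neq0$. Give it mass $-1/\delta'$, and choose $\rho\delta\ne\rho'\delta'$.
- Otherwise $u'_{2j}$ has weights $w(p')\mathbf 1+\delta'\mathbf e_j$ with $\delta'\ne0$. Give it mass $-(\nu-j+1)/\delta'$.

In both cases $\sum x_i\mathbf w_i$ is constant. Also $\mathbf T$ is a nonzero multiple of $\sum_j\boldsymbol\chi_j\boldsymbol\chi_j^\top$, plus a diagonal matrix, plus a matrix of rank at most two. The inverse of $\sum_j\boldsymbol\chi_j\boldsymbol\chi_j^\top$ is a Jacobi matrix, so Lemma 3(i) applies.

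*Braids.* Index rows by odd $s$ and columns by even $l$. The weights are $w(p)+\delta w^\circ_{sl}$, where $\delta\neq0$,
$$w^\circ_{sl}=1\{s>l\}+\omega_{sl},$$
and $\omega_{sl}\ne0$ exactly when $|s-l|=1$. The sums $\sum_sx_sw^\circ_{sl}$ agree at $l$ and $l+2$ if and only if
$$\omega_{l-1,l}\,x_{l-1}+(1+\omega_{l+1,l}-\omega_{l+1,l+2})\,x_{l+1}-\omega_{l+3,l+2}\,x_{l+3}=0.$$
Both outer coefficients are nonzero, so any two consecutive masses can be prescribed. A generic solution therefore has no zero entry. Let $c^\circ$ be the common value of the sums. Then
$$\sum_sx_sw^\circ_{sl}w^\circ_{sl'}=\begin{cases}c^\circ,&l'\ge l+4,\\ c^\circ+x_{l+1}\omega_{l+1,l}\,\omega_{l+1,l+2},&l'=l+2.\end{cases}$$
So $\mathbf T$ is a Jacobi matrix plus a matrix of bounded rank, and Lemma 3(i) applies. $\square$

### A.4. Proof of Theorem 2: (c) implies (b)

We use the terminology of Appendix B.2 and build a stratification in rounds. In round $n$, in each current leaf with more than one level, pick a level $b_n$ and split it off. This is a nested split of width at most $m_U+3$. Let $b_1,\ldots,b_n$ be the picks along the branch. Refine the remaining levels successively as follows.

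1. For each $I\subseteq\{b_1,\ldots,b_n\}$ and $k\le n$, choose an $S$-background with $|S|\le k$ that separates $I$, if one exists. Split every current piece along its components.
2. For each $p\ne q$ and each four picks aligned by some module, take the largest such module $\widehat Y$, given by Lemma 7(ii). Split every current piece $X$ into $X\setminus\widehat Y$ and its intersections with the strong components of $\widehat Y$.

A split in step 1 is a nested node. A split in step 2 can be made in two layers, as follows.

The cell sizes between a level of $X$ and the levels outside $X$ are determined by its kind and its colours at the ancestors of $X$. So a set $S'$ of outside levels, of size bounded in terms of the earlier layers, distinguishes any two levels of $X$ that some outside level distinguishes.

Cut the ordered list of strong components before and after each component that meets $S'$. First split $X$ into $X\setminus\widehat Y$ and its intersections with the resulting intervals. Since $\widehat Y$ is a module, this split is nested, with width bounded in terms of $|S'|$ and $m_U$.

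An interval that meets $S'$ is a single strong component. On any other interval, each level of $S'$ is constant, and so is each level of $X$ outside the interval. Its intersection with $X$ is therefore a module, and splitting it along the strong components gives an ordered node.

Thus the height and width after $n$ rounds are bounded in terms of $n$ and $m_U$. It remains to bound the number of rounds.

If there is no bound, we obtain a family of arbitrarily long lists of distinct picks. In each list, all picks made after round $n$ lie in one piece at the end of round $n$. Thin so that the picks have the same kind, say rows.

*Suppose the sublists that belong to an ordered pair have bounded length.* Apply Lemma 5, and thin so that the components all carry the same set of colours, out of at most $k$. By Lemma 7(i), some $6k+1$ of the first $10k+1$ retained picks are separated by an $S$-background with $|S|\le4k$. Step 1 uses such a background in the round of the $(10k+1)$th retained pick. By Lemma 7(i) again, it separates all but $4k$ of the later retained picks. This is a contradiction.

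*Otherwise,* thin so that the picks belong to an ordered pair, and apply Lemma 6. The resulting module $Y$ aligns the first four retained picks. Step 2 uses the corresponding $\widehat Y$ in the round of the fourth. By Lemma 7(ii), the fifth and sixth lie in different strong components of $\widehat Y$. This is again a contradiction. $\square$

### A.5. Proof of Theorem 3

Suppose such formulas exist. By (3) and Lemma 2(i), bounded formulas give $\boldsymbol\Omega^{-1}$ on an open set of positive real $(m_{ij},\boldsymbol\theta)$. Fix $\sigma_e^2$ and $\sigma_\gamma^2$ there, and change variables to $(w_{ij},a,b)$, in which $\boldsymbol\Omega$ is linear. By Lemma 2(ii), $\det\boldsymbol\Omega$ is shallow.

Take $g=h=\nu$ and $a=b=1$. Give the first $\nu$ cells of the path $(1,1),(2,1),(2,2),\ldots$ the weights $1/z_1,\ldots,1/z_\nu$, and give all other cells weight zero. By Sylvester's determinant identity,
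$$z_1\cdots z_\nu\det\boldsymbol\Omega=\det(\operatorname{diag}\mathbf z+\mathbf T),$$
where $\mathbf T$ is tridiagonal with diagonal entries 2 and adjacent entries 1. This contradicts Lemma 3(ii). $\square$

## Appendix B: Lemmas

### B.1. Lemmas for formulas

All statements here concern families with a scale $N$. A formula is *arithmetic* if its inner nodes are only sums and products. A rational function is *shallow* if it is a quotient of two bounded arithmetic formulas. The first lemma uses the standard devices of interpolation and Strassen's elimination of divisions.

**Lemma 1.** *(i) If a polynomial has a bounded arithmetic formula, so do its homogeneous parts and its coefficients in any one variable.*

*(ii) Suppose each tame node of a bounded formula is $C^r$ near the arguments it receives at $\mathbf z_0$, where $r\le N^{O(1)}$. Then the Taylor polynomial of order $r$ at $\mathbf z_0$ has a bounded arithmetic formula. In particular, every shallow polynomial has one.*

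*(iii) Shallow functions are closed under quotients, under sums and products of $N^{O(1)}$ terms, under setting $\varepsilon=0$ in a function regular there, and under substituting shallow functions when the composition is defined.*

*Proof.* (i) The degree is at most the size of the formula. So each coefficient is a linear combination of polynomially many evaluations. For homogeneous parts, apply this to $f(\varepsilon\mathbf z)$.

(ii) Replace each tame node by its Taylor polynomial of order $r$, which has at most $(r+1)^D$ terms. This preserves derivatives up to order $r$ and multiplies the size by $N^{O(1)}$ in each of boundedly many layers. Then truncate using (i).

(iii) For sums, products and quotients, use common denominators. To set $\varepsilon=0$, take the quotient of the coefficients of $\varepsilon^j$, where $\varepsilon^j$ is the lowest power in the denominator. To substitute $\boldsymbol\varphi$, first substitute $\boldsymbol\varphi+\varepsilon\boldsymbol\zeta$, where the top homogeneous part of the denominator is nonzero at the constant vector $\boldsymbol\zeta$. Then set $\varepsilon=0$. $\square$

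We use two facts about o-minimal structures [5, 6]. First, the points over which a definable set has fibres of dimension $l$ form a definable set $E'$, and the part lying over $E'$ has dimension $\dim E'+l$. Second, for each finite $r$, the domain of a tame function splits into finitely many definable cells, on each of which the function is locally the restriction of a $C^r$ function.

**Lemma 2.** *(i) If a definable set $E\subseteq\mathbb R^k\times\mathbb R^l$ has a fibre with nonempty interior over every point of $\{2,3,\ldots\}^k$, then $E$ has nonempty interior.*

*(ii) Let $\mathbf H(\mathbf z)$ be an $N\times N$ matrix that is linear in $N^{O(1)}$ variables. If bounded formulas give $\mathbf H^{-1}$ on a nonempty open set, then $\det\mathbf H$ and $\mathbf H^{-1}$ are shallow.*

*Proof.* (i) An infinite definable subset of $\mathbb R$ contains an interval. So the first fact and induction on $k$ show that a definable set containing $\{2,3,\ldots\}^k$ has dimension $k$. One more application gives $\dim E=k+l$.

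(ii) Partition the open set according to the $C^N$ cell that contains the arguments of each tame node. Some part has interior. Near an interior point $\mathbf z_0$ of that part, every tame node can be replaced by a $C^N$ function.

Put $\ell(\mathbf z)=\log\{\det\mathbf H(\mathbf z_0+\mathbf z)/\det\mathbf H(\mathbf z_0)\}$, with homogeneous Taylor parts $\ell_j$. Then
$$\sum_jj\,\ell_j(\mathbf z)=\operatorname{tr}\{\mathbf H(\mathbf z_0+\mathbf z)^{-1}\mathbf H(\mathbf z)\}.$$
By Lemma 1, $\ell_1,\ldots,\ell_N$ have bounded arithmetic formulas. The determinant has degree at most $N$, so it is the Taylor polynomial of order $N$ of $\det\mathbf H(\mathbf z_0)\exp(\ell_1+\cdots+\ell_N)$. Hence it is shallow. Likewise, the adjugate is a Taylor polynomial of $(\det\mathbf H)\mathbf H^{-1}$. $\square$

A family of real symmetric matrices $\mathbf T$ is *easy* if the resolvent $\mathbf R_{\mathbf T}(\mathbf z)=(\operatorname{diag}\mathbf z-\mathbf T)^{-1}$ is shallow, the scale being the order of $\mathbf T$. A *Jacobi* matrix is symmetric and tridiagonal, with no zero next to the diagonal.

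**Lemma 3.** *(i) Easiness is preserved by adding a diagonal matrix, by adding a symmetric matrix of bounded rank, and by inverting a nonsingular $\mathbf T$.*

*(ii) If $\mathbf T_\nu$ is a Jacobi matrix of order $\nu$ for every $\nu\ge2$, then $\det(\operatorname{diag}\mathbf z-\mathbf T_\nu)$ is not shallow and $\mathbf T_\nu$ is not easy.*

*Proof.* (i) For the first two claims, shift $\mathbf z$ or use (1). For the third, with $\mathbf D=\operatorname{diag}\mathbf z$,
$$(\mathbf D-\mathbf T^{-1})^{-1}=\mathbf D^{-1}-\mathbf D^{-1}(\mathbf D^{-1}-\mathbf T)^{-1}\mathbf D^{-1}.$$

(ii) The corner entry of the resolvent is a nonzero constant divided by the determinant, so it suffices to treat the determinant. After shifting and rescaling the variables, it is a nonzero multiple of the continuant $C_\nu$, where $C_0=1$, $C_1=z_1$ and $C_\nu=z_\nu C_{\nu-1}+C_{\nu-2}$. Suppose $C_\nu$ is shallow. By Lemma 1(ii), it has bounded arithmetic formulas. We use two published results.

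- [3, Proposition 3.5]: Let $f$ have an arithmetic formula with binary nodes and height $H$. Then there are $\nu\le45\cdot9^H$ affine forms $l_j$ over $\mathbb R(\varepsilon)$ such that $C_\nu(l_1,\ldots,l_\nu)$ is a polynomial in $\varepsilon$ of degree at most $12\cdot25^H$ with constant term $f$.
- [13]: Let $f$ be the $(1,1)$ entry of a product of $d=\lfloor(\log N)/100\rfloor$ generic $N\times N$ matrices. In characteristic zero, arithmetic circuits of fixed depth for $f$ have size $N^{\Omega(d^{\epsilon})}$, where $\epsilon>0$ depends only on the depth.

Repeated halving of the product gives this $f$ a binary formula of height $O(\log N\log d)$. The first result and interpolation in $\varepsilon$ then give it arithmetic formulas of fixed depth and size $N^{O(\log d)}$. This contradicts the second result. $\square$

### B.2. Lemmas for tables

Throughout, $\mathcal C$ is admissible and satisfies (c) with order $t$.

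A *family* is a collection of tables in $\mathcal C$, each carrying a list, with lists of unbounded length. To *thin* is to pass to a subcollection and to sublists whose lengths are still unbounded. "Bounded" means uniformly over the family. By Ramsey's theorem, thinning can make any attribute of increasing index tuples of fixed length constant, provided it has boundedly many values.

A *background* is a colouring of the levels together with a function $f$ from pairs of colours to $\{0,\ldots,m_U\}$. Its graph joins levels $u,v$ of opposite kinds when $m(u,v)\ne f(u,v)$. It *separates* a set whose members lie in distinct components. An *$S$-background* colours each level by its *$S$-type*, namely its kind and its cell sizes with the members of $S$.

For $p\ne q$, the *digraph* of a set $Y$ has an arc $z\to z'$ between levels of opposite kinds when $m(z,z')$ differs from the value the $(p,q)$-rule would assign if $z'$ came first. Its strong components, listed so that arcs go forward, obey the $(p,q)$-rule.

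**Lemma 4.** *(i) Let $(u_s,v_s)$ be ordered and $(u'_s,v_s)$ linked. Each level $z$ of the same kind as the $v_s$ has $m(u_s,z)=m(u'_s,z)$ for all but boundedly many $s$. If the sequences are long enough, then $(u'_s,v_s)$ is ordered.*

*(ii) Take sufficiently many tuples of levels, of a fixed length and pattern of kinds. Suppose the cell size between position $e$ of one tuple and position $e'$ of another is always $B_{ee'}$. In each tuple, join two positions when their cell size differs from $B_{ee'}$. Then in some tuple all finite distances are at most $2t$.*

*(iii) In the digraph of any set, all finite directed distances are at most $2t$.*

*Proof.* (i) Otherwise $t$ indices share the same two unequal values, and they form a fork. For the last claim, take $z$ to be the first and the last $v_s$.

(ii) Three of the tuples have the same subtable. A longer geodesic in their common graph would contain an induced path with $t+1$ rows and $t$ columns. Its three copies form a chain.

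(iii) A longer shortest path, read backwards, contains a braid. $\square$

**Lemma 5.** *Consider a family of lists $(b_i)$ of distinct rows, in which the sublists that belong to an ordered pair have bounded length. After thinning, each list is separated by a background with boundedly many colours.*

*Proof.* We show by induction on $r$ that, after thinning, there are backgrounds with boundedly many colours in which the balls of radius $r$ about the $b_i$ are disjoint. The case $r=0$ is trivial.

Let $D_i$ be the sphere of radius $r$ about $b_i$. All spheres consist of levels of one kind, so no edge joins two different balls. For $r=2t+1$, apply Lemma 4(ii) to geodesics from $b_i$ to $D_i$ that have a common colour sequence. It shows that only boundedly many spheres are nonempty. The other balls are components, which proves the lemma.

For the induction step, assume by symmetry that the spheres consist of rows. We may also assume that they are nonempty.

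*Step 1: ordered pairs whose rows are taken from successive distinct spheres have bounded length.* For $r=0$ this is the hypothesis. For $r\ge1$, suppose the rows $u_i\in D_i$ give a counterexample. Let $z_i$ precede $u_i$ on a geodesic from $b_i$. After thinning, $(z_i,u_i)$ is linked but not ordered, because cell sizes between different balls are given by the background. This contradicts Lemma 4(i).

*Step 2: there is a largest $s$ for which some thinning has $s$ columns that differ pairwise on every $D_i$.* This is clear for $r=0$. Let $r\ge1$, suppose $s$ is unbounded, and fix a large $L$. Take $s$ much larger, with columns of one colour, and discard the balls containing them.

For each $i$, choose a row of $D_i$ that is not constant on these columns. Keep the columns on which it takes its most common value, record one of the others, and repeat. Ramsey's theorem then gives a linked pair $(u_{ie},v_e)_{e\le L}$ with $u_{ie}\in D_i$. We may also require geodesics $\Pi_{ie}$ from $b_i$ to $u_{ie}$ with a common colour sequence. By pigeonhole, $L$ indices, renamed $i=1,\ldots,L$, share the columns $v_e$, the signature $(p,d,q)$ and the colour sequence.

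If $p\ne q$, then $(u_{ii},v_i)$ contradicts Step 1. So $p=q\ne d$. Form a tuple from
$$v_e,\ \Pi_{ee},\ \Pi_{e,e+1},\ v_{e+1},\ \Pi_{e+1,e+1},\ \Pi_{e+1,e+2},\ \ldots,\ v_{e+2t+1},$$
and take many such tuples on disjoint ranges of indices. Cell sizes between different tuples equal $p$ for a position $u_{ie}$ against a position $v_{e'}$, and are otherwise given by the background. Within a tuple, the first and last columns are at a finite distance greater than $2t$. This contradicts Lemma 4(ii).

*Step 3.* Pass to a thinning with the largest $s$, and let $v_1,\ldots,v_s$ be its columns. By maximality, every column agrees on $D_i$ with one of them for all but boundedly many $i$. We show that, after thinning, it is the same one for all but boundedly many $i$.

For $e\ne e'$, choose $u_i\in D_i$ on which $v_e$ and $v_{e'}$ take values $p\ne q$, made constant by thinning. Let $L$ exceed the bound in Step 1. Suppose that every increasing $2L$-tuple of the $u_i$ admits a column equal to $p$ on its first half and $q$ on its second. Sliding the tuple along the list would give an ordered pair of length $L$. So after thinning no such tuple admits one.

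Do this for all ordered pairs $(e,e')$. Then no column agrees with each of two different $v_e$ on $2L$ or more spheres. Hence each column $v$ agrees with a single $v_{e(v)}$ on all but boundedly many spheres.

*Step 4.* For $u$ in a sphere and $v$ outside all balls, redefine $f(u,v)=m(u,v_{e(v)})$. This needs only boundedly many colours and leaves the balls of radius $r$ unchanged. Each outside column is now adjacent to boundedly many spheres.

After thinning, either the balls of radius $r+1$ are disjoint, as required, or every two spheres $D_i,D_j$ have a common neighbour $v_{ij}$. In the second case, thin so that $v_{ij}$ is adjacent to no third ball, and so that the paths from $b_i$ through $v_{ij}$ to $b_j$ have a common colour sequence. Concatenate these paths along $2t+2$ consecutive indices. Many such tuples on disjoint ranges contradict Lemma 4(ii). $\square$

**Lemma 6.** *Consider a family of ordered pairs $(u_i,v_i)_{i\le N}$ with signature $(p,d,q)$, where the $u_i$ are rows. After thinning, each table has a module $Y$ containing the $u_i$, in whose digraph $u_i$ reaches $u_j$ exactly when $i\le j$.*

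*Proof.* We first thin so that the following statements hold for all $l<i<j<l'$, together with their versions with rows and columns exchanged.

- (A) If a column $v$ has $m(u_i,v)\ne m(u_j,v)$, then $m(u_l,v)=p$ and $m(u_{l'},v)=q$.
- (B) If a row $u$ has $m(u,v_i)\ne m(u,v_j)$, and a column $v$ has the same cell size $c$ with $u_l$, $u_i$ and $u_{l'}$, then $m(u,v)=c$.

By Ramsey's theorem, it suffices to exclude failure at every quadruple. We use the quadruples $(1,2s,2s+1,N)$, and thin in $s$ so that all pairs below are homogeneous and $c$ is constant.

Suppose the columns $v'_s$ violate (A). Both $(u_{2s},v_{2s})$ and $(u_{2s+1},v_{2s})$ are ordered. If neither $(u_{2s},v'_s)$ nor $(u_{2s+1},v'_s)$ is linked, then one column distinguishes $u_{2s}$ from $u_{2s+1}$ for all $s$, against Lemma 4(i). If one of them is linked, Lemma 4(i) shows that some $v'_s$ agrees with $v_{2s}$ on $u_1$ and $u_N$. That column does not violate (A). This proves (A).

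Suppose the pairs $(u'_s,v'_s)$ violate (B). By (A), $(u'_s,v_{2s})$ is ordered and $v'_s$ has cell size $c$ with every $u_i$. If $(u'_s,v'_s)$ is linked, then some $v'_s$ agrees with $v_{2s}$ on $u_1$ and $u_N$, forcing $p=c=q$. If it is not linked, then one column distinguishes $u'_s$ from $u_{2s}$ for all $s$, against Lemma 4(i). This proves (B).

Give each column $v$ that is not constant on $u_2,\ldots,u_{N-1}$ a *position* $\pi\in[2,N-2]$ with $m(u_\pi,v)\ne m(u_{\pi+1},v)$. Do likewise for rows, and let $Y_0$ be the set of levels that have a position. For $3\le i\le N-2$, the positions of $u_i$ and $v_i$ lie in $\{i-1,i\}$.

Statement (A), together with (B) for the quadruple $(\pi-1,\pi,\pi+1,\pi+2)$, has two consequences. Levels whose positions differ by at least 3 obey the $(p,q)$-rule. Each level outside $Y_0$ is constant on the levels with positions in $[3,N-3]$.

An arc in $Y_0$ therefore lowers the position by at most 2. By Lemma 4(iii), a level can reach only levels whose position is lower by at most $4t$.

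Let $Y$ consist of the levels on directed walks in $Y_0$ from $u_{4t+4}$ to $u_{N-4t-3}$. Their positions lie in $[3,N-3]$. A level of $Y_0\setminus Y$ has either no arc from $Y$ or no arc to $Y$, so it too is constant on $Y$. Hence $Y$ is a module.

Finally, $u_i\to v_{i+1}\to u_j$ whenever $j\ge i+2$. Keeping every $(4t+2)$th index in $[4t+6,\,N-4t-5]$ proves the lemma. $\square$

A module *aligns* four distinct levels $b_1,\ldots,b_4$ of one kind if it contains them and, in its digraph, each $b_i$ reaches $b_{i+1}$ but $b_3$ does not reach $b_2$.

**Lemma 7.** *(i) Let a background $f^*$ with $k$ colours place $b_1,b_2,b_3,\ldots$ in distinct components $K_1,K_2,K_3,\ldots$, all carrying the same set of colours. Then for some $S$ with $|S|\le4k$, some $S$-background has every $K_i$ disjoint from $S$ as a component. Moreover, every $S$-background with $|S|\le4k$ that separates $6k+1$ of the $b_i$ has this property.*

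*(ii) If some module aligns $b_1,\ldots,b_4$, then there is a largest such module $\widehat Y$. For any module $Y$ aligning them, no directed path in $\widehat Y$ leaves $Y$ and returns to it.*

*Proof.* (i) Given $S$, let $K$ be the union of the $K_i$ disjoint from $S$.

For the first claim, let $S$ contain one level of each colour. For each colour occurring in the $K_i$, add a representative from each of $K_1,K_2,K_3$.

Let $u\in K$, and let $z$ be of the opposite kind. Then $f^*(u,z)$ is the majority cell size between $z$ and the three representatives of the colour of $u$. So it depends on $z$ only through its $S$-type. It also equals the cell size between $u$ and a member of $S$ with the colour of $z$. So it depends on $u\in K$ only through its $S$-type. Thus, on pairs meeting $K$, the background $f^*$ agrees with an $S$-background.

For the second claim, let $f$ be the given $S$-background. On $K$, the $f^*$-colour determines the $S$-type. Call a colour $c$ occurring in $K$ *bad* if some level $z_c$ has $f(u,z_c)\ne f^*(u,z_c)$ for the levels $u\in K$ of colour $c$.

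Suppose a bad colour exists. At least $k+1$ of the separated $b_i$ lie in components that avoid $S$ and all the $z_c$. In such a component, a shortest $f^*$-path from $b_i$ to a level of bad colour $c$ is also an $f$-path. Its last level is $f$-adjacent to $z_c$. Since there are at most $k$ levels $z_c$, two of these $b_i$ are $f$-connected, a contradiction. Hence $f=f^*$ on all pairs meeting $K$.

(ii) Assume the $b_i$ are rows, and let $Y$ and $Y'$ align them. Let $U$ and $U'$ be the sets reachable from $b_3$ in $Y$ and $Y'$. Let $v\in U'$ be the last column on a path in $Y'$ from $b_3$ to $b_4$. If $v\notin Y$, then $v\to b_2$ because $Y$ is a module, and this is impossible. So $Y\cap Y'$ contains both a row and a column, and $Y\cup Y'$ is a module.

Suppose an arc leads from $U$ to some $z\in Y'\setminus Y$. Since $Y$ is a module, $b_3\to z$ or $v\to z$, so $z\in U'$. By symmetry, $U\cup U'$ is closed under arcs in $Y\cup Y'$. It omits $b_2$, so $Y\cup Y'$ aligns the four rows. The union $\widehat Y$ of all aligning modules is therefore the largest one.

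Suppose a path in $\widehat Y$ leaves $Y$ and returns. Since $Y$ is a module, all its levels of some kind then reach all its levels of some kind. Within $Y$, the row $b_3$ reaches levels of both kinds, and $b_2$ is reached from levels of both kinds. So $b_3$ reaches $b_2$ in $\widehat Y$, a contradiction. $\square$

## References

1. Anderson, T. W. (1957). Maximum likelihood estimates for a multivariate normal distribution when some observations are missing. *J. Amer. Statist. Assoc.* **52**.
2. Brijder, R., Geerts, F., Van den Bussche, J. and Weerwag, T. (2019). On the expressive power of query languages for matrices. *ACM Trans. Database Syst.* **44**.
3. Bringmann, K., Ikenmeyer, C. and Zuiddam, J. (2018). On algebraic branching programs of small width. *J. ACM* **65**. Numbering as in arXiv:1702.05328.
4. Dreier, J., Mählmann, N., Siebertz, S. and Toruńczyk, S. (2023). Indiscernibles and flatness in monadically stable and monadically NIP classes. *ICALP*.
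5. van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge Univ. Press.
6. van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.* **84**.
7. Ehrenborg, R. and van Willigenburg, S. (2004). Enumerative properties of Ferrers graphs. *Discrete Comput. Geom.* **32**.
8. Ferman, A. (2026). The complete extended Euclidean scheme is not in piecewise arithmetic $\mathrm{AC}^0$. arXiv:2608.01987.
9. Fouquet, J.-L., Giakoumakis, V. and Vanherpe, J.-M. (1999). Bipartite graphs totally decomposable by canonical decomposition. *Internat. J. Found. Comput. Sci.* **10**.
10. Gajarský, J. et al. (2023). Flipper games for monadically stable graph classes. *ICALP*.
11. Ganian, R., Hliněný, P., Nešetřil, J., Obdržálek, J. and Ossona de Mendez, P. (2019). Shrub-depth: capturing height of dense graphs. *Log. Methods Comput. Sci.* **15**.
12. LaMotte, L. R. (1972). Notes on the covariance matrix of a random, nested ANOVA model. *Ann. Math. Statist.* **43**.
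13. Limaye, N., Srinivasan, S. and Tavenas, S. (2021). Superpolynomial lower bounds against low-depth algebraic circuits. *FOCS*.
14. Lyu, Z., Sisson, S. A. and Welsh, A. H. (2025). On the inverse of covariance matrices for unbalanced crossed designs. arXiv:2512.09273.
15. Mählmann, N. (2025). Forbidden induced subgraphs for bounded shrub-depth and the expressive power of MSO. arXiv:2501.13903.
16. Searle, S. R. and Henderson, H. V. (1979). Dispersion matrices for variance components models. *J. Amer. Statist. Assoc.* **74**.
17. Searle, S. R. and Rudan, J. W. (1973). Wanted: an inverse matrix. *Comm. Statist.* **2**.
18. Wansbeek, T. (1982). Another approach to inverting a covariance matrix when data are unbalanced. *Comm. Statist. Theory Methods* **11**.
19. Wansbeek, T. and Kapteyn, A. (1989). Estimation of the error-components model with incomplete panels. *J. Econometrics* **41**.
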